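# Inertial viscosity projection methods with summable step sizes: a sharp doubly logarithmic rate and strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batra et al. recently proposed an inertial viscosity algorithm whose variational inequality step sizes $\nu_n$ are summable. This paper determines what such steps allow. The known error bound for inertial projection methods with prescribed steps has order $(\sum_{n\le N}\sqrt{\nu_n})^{-2}$, and it does not tend to zero when $\nu_n=n^{-p}$ with $p>2$. For these steps we show that the optimal worst-case error after $N$ iterations has exact order $(\log\log N)^{-1/2}$. Here the operator is a bounded inverse strongly monotone gradient, the error is measured in function values, the anchor is the starting point, and the inertial and viscosity parameters range over $[0,1]$. The lower bound is given by a linear function on a polyhedron depending on $N$, and it holds even when the parameters are chosen with full knowledge of the problem. For arbitrary nonincreasing steps we find the optimal error up to a logarithmic factor. Finally, with a new parameter schedule, the full split equality algorithm converges strongly however fast the steps decay. For this the steps must decrease to zero, lie below the inverse strong monotonicity constant, and be proportional in the two spaces.

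**Mathematics Subject Classification:** 47J25; 49J40; 65K15; 90C25; 90C60

**Keywords:** Variational inequality problems; Split equality problems; Inertial method; Summable step sizes; Lower bounds

## 1 Introduction

Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $L:H\to H$. The variational inequality problem, which goes back to Stampacchia [1], asks for $z^*\in Q$ such that
$$\langle Lz^*,q-z^*\rangle\ge0\quad\text{for all }q\in Q.\tag{1.1}$$
Its solution set is written $\mathrm{VIP}(Q,L)$. Split equality problems, introduced by Moudafi [2], couple problems in two spaces through an equation $Ax=By$.

In 2024, Batra et al. [3] proposed an algorithm for split equality variational inequality, inclusion and fixed point problems. Its variational inequality part is
$$w_n=z_n+\gamma_n(z_n-z_{n-1}),\qquad z_{n+1}=\sigma_n\psi(z_n)+(1-\sigma_n)P_Q(w_n-\nu_nLw_n),\tag{1.2}$$
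where $\psi$ is a contraction. Condition (i) of their Theorem 3.4 requires both $\sum\nu_n<\infty$ and $\inf\nu_n>0$, which are incompatible. Their numerical example points to the first requirement, since its steps decay cubically. With summable steps, however, the conclusion fails, because $\gamma_n$ is capped by a constant $\beta<1$ (Example 5.1). We ask what the algorithm can achieve with such steps when $\gamma_n$ and $\sigma_n$ are free in $[0,1]$.

Inertia is known to compensate for small steps to some extent. In 1992, Güler [4] adapted Nesterov's method [5] to the proximal point algorithm and obtained the error bound $O(s_N^{-2})$, where
$$s_N=\sum_{n=1}^N\sqrt{\nu_n}.$$
In 2014, Scheinberg et al. [6] gave a bound of this form for the method of Beck and Teboulle [7] with variable steps. Tao et al. [8] combined extrapolation with steps of order $n^{-3/2}$ for nonsmooth functions. Jang et al. [9] proved a lower bound of Güler's type for proximal methods, over functions with no bound on their subgradients. Thresholds for vanishing resolvent parameters in viscosity iterations are studied in [10]. We know of no convergence result for (1.2) that covers $\sum\sqrt{\nu_n}<\infty$, the case of cubically decaying steps.

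We show that convergence is still possible in that case, and we determine its cost. For bounded inverse strongly monotone gradients, the anchor $\psi\equiv z_1$, parameters in $[0,1]$ and steps $\nu_n=an^{-p}$, the optimal worst-case error in function values has the following order.

| Decay of the steps | $0\le p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| Error after $N$ iterations | $N^{p-2}$ | $(\log N)^{-2}$ | $(\log\log N)^{-1/2}$ |

The main contribution is the last column, in which both the upper and the lower bound are new.

## 2 Preliminaries

Throughout, $\{\nu_n\}_{n\ge1}$ is a given positive sequence, and $t^+=\max\{t,0\}$.

**Definition 2.1** A mapping $L$ is *$c$-inverse strongly monotone* ($c$-ism), where $c>0$, if $\langle Lu-Lv,u-v\rangle\ge c\|Lu-Lv\|^2$ for all $u,v$. A mapping $U$ is *$\phi$-demicontractive*, where $0\le\phi<1$, if $\|Uu-v\|^2\le\|u-v\|^2+\phi\|Uu-u\|^2$ for all $u$ and all $v\in\mathrm{Fix}(U)$.

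A $c$-ism mapping is $1/c$-Lipschitz. A constant mapping is $c$-ism for every $c$.

**Definition 2.2** An *interval* is a finite set of consecutive positive integers. Its *weight* is
$$W(I)=|I|\sum_{n\in I}\nu_n.$$
We write $\kappa_N(\delta)$ for the largest number of pairwise disjoint intervals in $\{1,\dots,N\}$ of weight at least $\delta$.

The weight increases under inclusion, and intervals starting at any given index have unbounded weight. Hence $\kappa_N(\delta)\to\infty$ as $N\to\infty$ for every positive sequence. The number $\kappa_N(\delta)$ is attained by the *greedy intervals*, obtained by starting at $1$ and repeatedly cutting off the shortest interval of weight at least $\delta$.

**Lemma 2.3** [7] *Let $f$ be convex with a $1/c$-Lipschitz gradient, let $0<\nu\le c$, and let $z=P_Q(w-\nu\nabla f(w))$. Then*
$$2\nu\,(f(z)-f(q))\le\|w-q\|^2-\|z-q\|^2\quad\text{for all }q\in Q.$$

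**Lemma 2.4** [11] *Let $b_j\ge0$ satisfy $b_{j+1}\le(1-\omega_j)b_j+\omega_jt_j$, where $\omega_j\in[0,1]$, $\sum\omega_j=\infty$ and $\limsup t_j\le0$. Then $b_j\to0$.*

The next lemma is the last-iterate argument of Zamani and Glineur [12], in the form we need.

**Lemma 2.5** *Let $f$ be convex, let $x_1,\dots,x_{k+1},z^*\in Q$, and let $\Lambda_j>0$. Suppose that*
$$2\Lambda_j(f(x_j)-f(q))\le\|x_j-q\|^2-\|x_{j+1}-q\|^2+\varepsilon_j\qquad(q\in Q,\ 1\le j\le k).$$
*Put $T_j=\sum_{i=j}^k\Lambda_i$, $c_j=1/T_{j+1}$ for $0\le j<k$, and $c_k=c_{k-1}$. Then*
$$2(f(x_k)-f(z^*))\le c_0\|x_1-z^*\|^2+\sum_{j=1}^kc_j\varepsilon_j.$$

*Proof* We may assume $f(z^*)=0$. Define $q_j\in Q$ by $q_0=z^*$ and $c_jq_j=c_{j-1}q_{j-1}+(c_j-c_{j-1})x_j$. Then
$$c_j\|x_j-q_j\|^2\le c_{j-1}\|x_j-q_{j-1}\|^2,\qquad c_jf(q_j)\le\sum_{i=1}^j(c_i-c_{i-1})f(x_i).$$
Take $q=q_j$ in the hypothesis, multiply by $c_j$ and sum. The right side is at most the asserted bound. With $T_{k+1}=0$, the left side is at least $2\sum_j(c_{j-1}T_j-c_jT_{j+1})f(x_j)=2f(x_k)$. □

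**Lemma 2.6** *Let $\{\nu_n\}$ be nonincreasing and $0<\delta\le1$.*

(i) *If $\nu_m<\theta$, the shortest interval starting at $m$ with weight at least $\theta$ has weight less than $4\theta$.*

(ii) $\kappa_N(\delta)\le2s_N/\sqrt\delta+(\kappa_N(1)+1)(\log_2(1/\delta)+2)$.

(iii) *If $\nu_n=O(n^{-p})$ with $p>2$, then $\kappa_N(\delta)\le2s_N/\sqrt\delta+2\kappa_N(1)+C\log(2/\delta)$, where $C$ is independent of $N$ and $\delta$.*

*Proof* (i) The interval has at least two elements. Deleting the last one divides both its length and its sum by at most two.

(ii) Let $I_1,\dots,I_{\kappa_N(\delta)}$ be the greedy intervals. Their lengths $\ell_j$ are nondecreasing. Call an index $j<\kappa_N(\delta)$ *doubling* if $\ell_{j+1}\ge2\ell_j$.

If $j$ is not doubling, every $n\in I_j$ satisfies $\nu_n\ge\delta/\ell_{j+1}^2\ge\delta/(4\ell_j^2)$. Thus $\sum_{I_j}\sqrt{\nu_n}\ge\sqrt\delta/2$, and there are at most $2s_N/\sqrt\delta$ such indices. Moreover,
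$$W(I_i\cup\dots\cup I_j)\ge\delta\,\ell_j/\ell_i\qquad(i\le j).\tag{2.1}$$
With $b=\lceil\log_2(1/\delta)\rceil$, any $b+1$ successive doubling indices therefore span an interval of weight at least $1$. So there are fewer than $(\kappa_N(1)+1)(b+1)$ doubling indices.

(iii) The interval $I_{j+1}$ starts after $\ell_j$, so the sum of its steps is at most $C'\ell_j^{1-p}$. Hence $\ell_{j+1}\ge\delta\ell_j^{p-1}/C'$. By (2.1), $W(I_j\cup I_{j+1})\ge1$ as soon as $\ell_j^{p-2}\ge C'/\delta^2$. This holds after $O(\log(2/\delta))$ doubling indices, and at most $2\kappa_N(1)+1$ intervals remain from then on. □

## 3 Main results

Fix $G,R>0$. Let $\mathcal P(G,R)$ be the class of problems $(H,Q,f,z_1)$ with the following properties:

- $f:H\to\mathbb R$ is convex and differentiable;
- $L=\nabla f$ is $c$-ism for some $c\ge\sup_n\nu_n$, and $\|L\|\le G$ on $H$;
- $z_1\in Q$ lies within distance $R$ of a point $z^*\in\mathrm{VIP}(Q,L)=\operatorname{argmin}_Qf$.

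**Algorithm 3.1** Put $z_0=z_1$, choose $\gamma_n,\sigma_n\in[0,1]$, and compute
$$\begin{cases}w_n=z_n+\gamma_n(z_n-z_{n-1}),\\ y_n=P_Q(w_n-\nu_nLw_n),\\ z_{n+1}=\sigma_nz_1+(1-\sigma_n)y_n.\end{cases}$$

**Remark 3.2** Iteration (1.2), and hence Algorithm 3.1, is a special case of the iteration in [3] with its parameter restrictions lifted. Take the same data in both spaces, $A=B=I$, identity fixed point mappings and zero monotone operators.

We consider two optimal errors:
$$\underline E_N=\sup_{\mathcal P(G,R)}\ \inf_{\gamma,\sigma}\,\big(f(z_{N+1})-f(z^*)\big),\qquad \overline E_N=\inf_{\gamma,\sigma}\ \sup_{\mathcal P(G,R)}\big(f(z_{N+1})-f(z^*)\big).$$
Clearly $\underline E_N\le\overline E_N$. A lower bound on $\underline E_N$ applies to every adaptive choice of the parameters, while an upper bound on $\overline E_N$ requires a schedule fixed in advance.

We begin with the lower bound. For $k\ge2$, let $Q_k\subset\mathbb R^{4k-1}$ consist of the points $(d,\xi_1,\zeta_1,\dots,\xi_{2k-1},\zeta_{2k-1})$ with $0\le d\le24k$ and
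$$d\le12j+\frac{\xi_j}4,\qquad d\le12j+9+\frac{\zeta_j-\xi_j}2\qquad(1\le j\le2k-1).\tag{3.1}$$
The objective is to maximize $d$. We call the $j$th pair of constraints *gate $j$*. Its first constraint sets $\xi_j$ in motion, and its second turns this motion against $d$. A slowly moving iterate therefore cannot pass a gate by inertia alone.

Let $e$ be the unit vector of the coordinate $d$. For $a_n\ge0$ and $\gamma_n,\sigma_n\in[0,1]$, consider
$$z_0=z_1=0,\qquad y_n=P_{Q_k}(w_n+a_ne),\qquad z_{n+1}=(1-\sigma_n)y_n,\tag{3.2}$$
with $w_n$ as in Algorithm 3.1. All $z_n$ lie in $Q_k$. Put
$$d_n=d(z_n),\qquad \hat d_n=d(y_n),\qquad V_n=(d_{n+1}-d_n)^+,\qquad X_n=V_{n-1}+a_n.$$
Thus $X_n$ is the speed available at step $n$, and $V_n$ is the speed retained. Gate $j$ is *reached* at the first step $m_j$ with $\hat d_{m_j}\ge12j$.

The optimality conditions for the projection give multipliers $\alpha_{n,j},\alpha'_{n,j}\ge0$ for the two constraints (3.1). Each vanishes unless its constraint is tight at $y_n$, and
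$$\xi_j(y_n)=\xi_j(w_n)+\frac{\alpha_{n,j}}4-\frac{\alpha'_{n,j}}2,\qquad \zeta_j(y_n)=\zeta_j(w_n)+\frac{\alpha'_{n,j}}2,\tag{3.3}$$
$$\hat d_n+\sum_j(\alpha_{n,j}+\alpha'_{n,j})\le d(w_n)+a_n\le d_n+X_n\qquad\text{if }\hat d_n>0.\tag{3.4}$$

**Lemma 3.3** *The iteration (3.2) has the following properties.*

(i) *$\hat d_n\le d_n+X_n$ and $V_n\le X_n$.*

(ii) *If $V_n>0$, then $\sigma_n\hat d_n+\sum_j(\alpha_{n,j}+\alpha'_{n,j})\le X_n-V_n$.*

(iii) *$\xi_j(z_n)=\zeta_j(z_n)=0$ for $n\le m_j$.*

(iv) $X_n\ge16\sum_{j:\,m_j=n}(\hat d_n-12j)$. *In particular, if $r$ gates are reached at step $n$, then $X_n\ge96r(r-1)$.*

*Proof* Parts (i) and (ii) follow from (3.4) and $d_{n+1}=\hat d_n-\sigma_n\hat d_n$; part (i) is trivial when $\hat d_n=0$.

For (iii), suppose that $\xi_j(w_n)=\zeta_j(w_n)=0$ and $\hat d_n<12j$. Setting these two coordinates of $y_n$ to zero keeps the point in $Q_k$ and does not increase its distance to $w_n+a_ne$. So they are already zero, and induction applies.

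For (iv), let $m_j=n$. Then (iii), (3.1) and (3.3) give $\hat d_n-12j\le\alpha_{n,j}/16$. Since $\hat d_n\ge12j>d_n$, the claim follows from (3.4). □

The next lemma is the key step. Passing a gate requires either an interval of large weight or a definite loss of speed.

**Lemma 3.4** *Suppose that $m_j<m_{j+1}<\infty$, and let $I=\{m_j,\dots,m_{j+1}\}$. Then $|I|\sum_{n\in I}a_n\ge1$, or $X_n-V_n\ge1$ for some $n\in I$.*

*Proof* Suppose that both alternatives fail. Write $m=m_j$, $m'=m_{j+1}$, $h=12j$ and $F=\sum_Ia_n$, and omit the index $j$ from coordinates and multipliers.

*Step 1: $d_n$ increases until it exceeds $h+11$.* If $V_{m'}>0$, Lemma 3.3(ii) gives $d_{m'+1}>h+11$. If $V_{m'}=0$, then $X_{m'}<1$, and Lemma 3.3(i) gives $d_{m'}>h+11$. So there is a first $n_2\in I$ with $d_{n_2+1}>h+11$, and $V_{n_2}>0$.

If $V_n=0$ for some $m\le n<n_2$, then $X_i\le F$ for $n<i\le m'$. This gives $\hat d_{m'}\le d_{n+1}+|I|F<h+12$, which is false. Hence $V_n>0$ for $m\le n\le n_2$. For these $n$, Lemma 3.3(ii) yields
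$$\sigma_n\hat d_n+\alpha_n+\alpha_n'<1,\qquad \hat d_n\ge d_{m+1}>h-1.\tag{3.5}$$

*Step 2: a functional that cannot recover from a decrease.* Put $\Theta=d+(\zeta-\xi)/2$ and $\Theta_n=\Theta(z_n)$. The second constraint of the gate reads
$$\Theta\ge2d-h-9.\tag{3.6}$$
For $m\le n\le n_2$ we thus have $\Theta(y_n)>h-11>0$. By (3.3) and (3.4),
$$\Theta_{n+1}\le\Theta(y_n)\le\Theta(w_n)+a_n-\tfrac98\alpha_n-\tfrac12\alpha_n'.$$
Consequently,
$$\Theta_{n+1}-\Theta_n\le(\Theta_n-\Theta_{n-1})^++a_n\qquad(m\le n\le n_2).\tag{3.7}$$

*Step 3: the functional must decrease and then recover.* Lemma 3.3(iii), (3.3) and (3.5) give
$$\Theta_{m+1}=d_{m+1}+(1-\sigma_m)\Big(\frac{\alpha'_m}2-\frac{\alpha_m}8\Big)\ge\hat d_m-\sigma_m\hat d_m-\alpha_m>h-1.$$
By (3.6), $\Theta_{n_2+1}>h+13$.

Adding twice the first constraint of the gate to the second gives $d\le h+3+\zeta/6$ on $Q_k$. In particular, $\zeta(z_{n_2+1})>0$. So there is a first $n_1\in\{m,\dots,n_2\}$ with $\alpha'_{n_1}>0$. At $y_{n_1}$ we have $\zeta=\alpha'_{n_1}/2<1/2$, and (3.6) is an equality. Therefore
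$$\Theta_{n_1+1}\le\Theta(y_{n_1})\le2\big(h+3+\tfrac1{12}\big)-h-9<h-2.$$

It follows that $n_1>m$ and that $\Theta_{n+1}-\Theta_n<0$ for some $m<n\le n_1$. By (3.7), all later increments up to step $n_2$ are at most $F$. Thus $\Theta_{n_2+1}\le\Theta_{n_1+1}+|I|F<h-1$, a contradiction. □

**Theorem 3.5** *Let $\nu_1,\dots,\nu_N$ be arbitrary positive numbers. Suppose that the integer $k$ satisfies*
$$k>1+2\kappa_N(\delta)+\frac{55\,s_N}{\sqrt\delta},\qquad\text{where }\delta=\frac R{250\,G\,k^{3/2}}.\tag{3.8}$$
*Let $Q=G\delta\,Q_k$, $f(z)=-G\,d(z)$ and $z_1=0$. Then $L=\nabla f$ is constant with norm $G$, and a solution lies within distance $R$ of $z_1$. For all $\gamma_n,\sigma_n\in[0,1]$, Algorithm 3.1 satisfies*
$$f(z_n)-\min_Qf\ge\frac{GR}{21\sqrt k}\qquad(n\le N+1).$$

*Proof* The point with $d=24k$, $\xi_j=96k$ and $\zeta_j=144k$ belongs to $Q_k$ and has norm at most $24k\sqrt{104k}<250k^{3/2}$. This proves the distance bound.

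After division by $G\delta$, the algorithm becomes (3.2) with $a_n=\nu_n/\delta$. If gate $k$ is not reached by step $N$, the error is at least $12kG^2\delta\ge GR/(21\sqrt k)$. Suppose therefore that $m_k\le N$.

Append one step with $a_{N+1}=0$. Put $s=s_N/\sqrt\delta$ and $\pi_n=\sqrt{X_n}-\sqrt{V_n}\ge0$. Since $V_0=0$ and $\sqrt{X_n}\le\sqrt{V_{n-1}}+\sqrt{a_n}$,
$$\sum_{n=1}^{N+1}\pi_n\le s.\tag{3.9}$$
Call a gate $j<k$ *fast* if $X_{m_j}\ge96$, and *slow* otherwise.

*Case 1: fast gates.* Suppose that $r\ge1$ gates are reached at a step $n\le N$ with $X_n\ge96$. Lemma 3.3(iv) gives $r\le\sqrt{X_n}$. We also have
$$\hat d_{n+1}\le\hat d_n+12+X_{n+1}/16.$$
This follows from Lemma 3.3(iv) applied to the first gate not reached by step $n$, or from $d\le24k$ if no such gate is left. Hence
$$d_{n+2}-d_n\le X_n+12+\frac{X_n+a_{n+1}}{16}\le\frac54X_n+a_{n+1},$$
and so $\min\{V_n,V_{n+1}\}\le\frac58X_n+a_{n+1}$. It follows that
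$$\pi_n+\pi_{n+1}\ge\sqrt{X_n}-\sqrt{\min\{V_n,V_{n+1}\}}\ge\frac r5-\sqrt{a_{n+1}}.$$
Summing over these steps and using (3.9), we find that there are at most $15s$ fast gates.

*Case 2: slow gates.* For a slow gate, Lemma 3.3(iv) gives $m_j<m_{j+1}$. Taken alternately, the intervals $I_j=\{m_j,\dots,m_{j+1}\}$ of the slow gates form two families of pairwise disjoint intervals. So at most $2\kappa_N(\delta)$ of them satisfy $|I_j|\sum_{I_j}a_n\ge1$.

On each remaining interval, $X_n\le X_{m_j}+\sum_{i\in I_j}a_i<100$. Lemma 3.4 then provides $n\in I_j$ with $\pi_n\ge1/20$. By (3.9), there are at most $40s$ such intervals.

Altogether $k-1\le2\kappa_N(\delta)+55s$, contrary to (3.8). □

We turn to the upper bound. The algorithm *coasts* on an interval $I$ if $\sigma_n=0$ on $I$, $\gamma_n=0$ at the first index of $I$, and $\gamma_n=1$ at its other indices. Coasting acts like a single step of length comparable to $W(I)$.

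**Lemma 3.6** *Let $\{\nu_n\}$ be nonincreasing and let $L$ be any mapping. Suppose that (1.2) coasts on $I=\{m,\dots,m+\ell-1\}$ from $z_m\in Q$. Put $W=W(I)$, $M=\max_{n\in I}\|Lw_n\|$ and $\lambda_n=(m+\ell-n)\nu_n$. Then $W/2\le\sum_I\lambda_n\le W$. The points $w_n$ and $z_{n+1}$, $n\in I$, lie within distance $MW$ of $z_m$, and for all $q\in Q$,*
$$\|z_{m+\ell}-q\|^2\le\|z_m-q\|^2-2\sum_{n\in I}\lambda_n\langle Lw_n,w_n-q\rangle+4M^2W^2.\tag{3.10}$$

*Proof* The upper bound on $\sum\lambda_n$ is clear, and the lower bound is Chebyshev's sum inequality. Since $z_n\in Q$, we have $\|z_{n+1}-z_n\|\le\|w_n-z_n\|+\nu_nM$. So every step has length at most $MW/\ell$, which proves the distance bounds.

Put $t_n=m+\ell-n$, $v_m=z_m$ and $v_{n+1}=z_n+t_n(z_{n+1}-z_n)$. Then
$$v_n=z_n+t_n(w_n-z_n),\qquad v_{m+\ell}=z_{m+\ell},\qquad\|v_{n+1}-z_m\|\le MW.$$
Test the projection defining $z_{n+1}$ with the point $z_n+(q-z_n)/t_n\in Q$. This gives $\langle v_n-\lambda_nLw_n-v_{n+1},q-v_{n+1}\rangle\le0$, and hence
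$$\|v_{n+1}-q\|^2\le\|v_n-q\|^2-2\lambda_n\langle Lw_n,v_{n+1}-q\rangle.$$
Sum over $I$ and use $\|v_{n+1}-w_n\|\le2MW$. □

**Theorem 3.7** *Let $\{\nu_n\}$ be nonincreasing and put $\kappa=\kappa_N(R/G)$. There is an absolute constant $c_*>0$ such that*
$$c_*\min\Big\{\frac{R^2}{s_N^2},\frac{GR}{\sqrt{(\kappa+1)\log(\kappa+2)}}\Big\}\le\underline E_N\le\overline E_N\le\min\Big\{\frac{2R^2}{s_N^2},\frac{780\,GR}{\sqrt{\kappa+1}}\Big\}.$$
*The upper bound is attained with $\sigma_n=0$ and with $\gamma_n$ depending only on the steps, $N$ and $R/G$. If $\nu_n=O(n^{-p})$ for some $p>2$, both errors have exact order $GR/\sqrt{\kappa+1}$, with constants depending only on the steps and $R/G$.*

*Proof* Rescaling $z$ and $f$ replaces $\nu_n$ by $G\nu_n/R$, so we may assume $G=R=1$.

*Lower bounds.* In (3.8) we have $1/\sqrt\delta=\sqrt{250}\,k^{3/4}$. By Lemma 2.6(ii), (3.8) holds for
$$k=\big\lceil C\big(s_N^4+(\kappa+1)\log(\kappa+2)\big)\big\rceil$$
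with a large absolute constant $C$. If $\nu_n=O(n^{-p})$ with $p>2$, then $s_N$ is bounded, and Lemma 2.6(iii) allows $k=\lceil C'(\kappa+1)\rceil$. Theorem 3.5 gives both lower bounds.

*The bound $2/s_N^2$.* This part is known [4, 6]; we check that its parameters are admissible. Let $t_1=1$, define $t_n>1$ by $\nu_nt_n(t_n-1)=\nu_{n-1}t_{n-1}^2$, and take $\gamma_1=0$ and $\gamma_n=(t_{n-1}-1)/t_n$. As the steps are nonincreasing, $t_n\ge t_{n-1}$, so $\gamma_n\in[0,1)$. Lemma 2.3 with $q=z_n+(z^*-z_n)/t_n$ shows that
$$2\nu_nt_n^2\big(f(z_{n+1})-f(z^*)\big)+\|z_n+t_n(z_{n+1}-z_n)-z^*\|^2$$
is nonincreasing and at most $1$. Also $\sqrt{\nu_n}\,t_n\ge\sqrt{\nu_{n-1}}\,t_{n-1}+\sqrt{\nu_n}/2$, so $\nu_Nt_N^2\ge s_N^2/4$.

*The bound $780/\sqrt{\kappa+1}$.* By Lemma 2.3, a step with $\gamma_n=0$ increases neither $f$ nor the distance to $z^*$. Since $f(z_1)-f(z^*)\le1$, we may assume $\kappa\ge2$. Put $k=\lfloor\kappa/2\rfloor\ge(\kappa+1)/4$. If $\nu_k\ge k^{-3/2}$, then $s_N^2\ge\sqrt k$, and the preceding bound suffices.

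Otherwise, start at the index $k+1$ and cut off successive shortest intervals $I_1,\dots,I_k$ with
$$W(I_j)\ge\theta_j:=(k+1-j)\,k^{-3/2}.$$
They fit into $\{k+1,\dots,N\}$, because this set contains $k$ disjoint intervals of weight at least $1\ge\theta_j$. Lemma 2.6(i) gives $W(I_j)<4\theta_j$. Coast on each $I_j$, and take $\gamma_n=0$ elsewhere.

Let $x_j$ be the iterate at the start of $I_j$, and let $x_{k+1}$ be the iterate after $I_k$. For $n\in I_j$,
$$\langle Lw_n,w_n-q\rangle\ge f(w_n)-f(q)\ge f(x_j)-f(q)-W(I_j).$$
Thus (3.10) gives the hypothesis of Lemma 2.5 with $\Lambda_j\ge\theta_j/2$ and $\varepsilon_j=96\theta_j^2$. In that lemma, $c_0\le4/\sqrt k$ and $c_j\le8k^{3/2}/(k+1-j)^2$ for $1\le j\le k$. Hence $f(x_k)-f(z^*)\le386/\sqrt k$. Finally, $f(z_{N+1})\le f(x_{k+1})\le f(x_k)+4\theta_k$, so the error is at most $390/\sqrt k\le780/\sqrt{\kappa+1}$. □

**Corollary 3.8** *Fix $a,G,R>0$ and let $\nu_n=an^{-p}$. As $N\to\infty$, both $\underline E_N$ and $\overline E_N$ have exact order $N^{p-2}$ if $0\le p<2$, $(\log N)^{-2}$ if $p=2$, and $(\log\log N)^{-1/2}$ if $p>2$.*

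*Proof* Let $p\le2$, and consider an interval of weight at least $R/G$ with first element $m$ and length $\ell$. If $\ell\le m$, the sum of $\sqrt{\nu_n}$ over it is at least $\ell\sqrt{\nu_m}/2\ge\sqrt{R/G}/2$. If $\ell>m$, this sum is at least $\sqrt a/2$. Hence $\kappa=O(s_N)$, and both sides in Theorem 3.7 have order $s_N^{-2}$.

Let $p>2$. The greedy interval starting at $m$ has length between constant multiples of $m^{p-1}$ and $m^p$. For large $m$, the next one therefore starts between $m^{p/2}$ and $m^{p+1}$. So $\kappa$ has order $\log\log N$, and the last assertion of Theorem 3.7 applies. □

**Remark 3.9**

(i) When $\sum\sqrt{\nu_n}<\infty$, the bounds of [4, 6] stay away from zero. The upper bound of Theorem 3.7 tends to zero for every nonincreasing positive sequence. It uses the bound on $\|L\|$, so it does not conflict with [9].

(ii) For $p>2$, accuracy $\varepsilon$ costs $\exp\exp\Theta(\varepsilon^{-2})$ iterations. The error in Theorem 3.5 equals the gap $\sup_{q\in Q}\langle Lz_n,z_n-q\rangle$. The lower bound therefore holds for this gap in every class of variational inequalities that contains the constant operators.

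(iii) Constraints with staggered thresholds are a classical device in oracle lower bounds [13, 14]. Theorem 3.5 hides no information from the algorithm, and it needs the second constraint of each gate to remove stored momentum. Frictionless motion with velocity resets has been used for unconstrained minimization, for example in [15]. The linearly decreasing $\theta_j$ follow [12].

## 4 Applications

**The split equality problem with summable steps** We return to the full problem of [3], where $L$ need be neither bounded nor a gradient. Put $H=H_1\times H_2$, $Q=Q_1\times Q_2$ and $D(x,y)=Ax-By$, with $A,B$ bounded and linear. Pairing the data of the two spaces gives:

- a contraction $\psi$ with constant $\lambda<1$;
- a $c$-ism mapping $L$;
- resolvents $J_i$, $i\ge1$, of maximal monotone operators;
- a sequence $\{U_n\}$ of $\phi$-demicontractive mappings, of some period $r$, with each $I-U_n$ demiclosed at zero.

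The components of $L$ are positive weighted sums of the given ism mappings. When those mappings have a common variational inequality solution, the sum has exactly their common solutions [3, Lemma 2.11]. We assume that the step sequences of the two spaces are proportional, and we absorb their ratio into $L$. The solution set is the closed convex set
$$\Gamma=\mathrm{VIP}(Q,L)\cap\bigcap_n\mathrm{Fix}(U_n)\cap\bigcap_i\mathrm{Fix}(J_i)\cap\ker D.$$

Fix positive weights with $\mu_0+\mu_1+\sum_i\eta_i=1$, and fix $\tau\in(0,1-\phi)$. The algorithm of [3] follows (1.2) by a mapping of the form
$$\mathcal R_nh=\mu_0h+\mu_1\big((1-\tau)h+\tau U_nh\big)+\sum_i\eta_iJ_i\tilde h,\qquad\tilde h=h-\frac{\|Dh\|^2}{\|D^*Dh\|^2}D^*Dh,$$
where $\tilde h=h$ if $Dh=0$. We apply this mapping only at selected steps. At the other steps its weights are replaced by $\mu_0=1$ and $\mu_1=\eta_i=0$.

**Algorithm 4.1** Put $\theta_j=(j+1)^{-2/3}$ and $\omega_j=1/(j+1)$. A *plain step* is (1.2) with $\gamma_n=\sigma_n=0$. Starting from any $z_0=z_1\in H$, do the following for $j=1,2,\dots$.

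1. Take one or more plain steps, until the next index $n$ satisfies $\nu_n<\theta_j$.
2. Coast on the shortest interval starting at that index with weight at least $\theta_j$.
3. Take $r$ plain steps, each followed by $\mathcal R_n$.
4. Take one step (1.2) with $\gamma_n=0$ and $\sigma_n=\omega_j$.

**Theorem 4.2** *Suppose that $\Gamma\ne\emptyset$ and that the positive sequence $\{\nu_n\}$ is nonincreasing, with $\nu_1\le c$ and $\nu_n\to0$. Then the whole sequence generated by Algorithm 4.1 converges strongly to the unique point $z^*=P_\Gamma\psi(z^*)$.*

*Proof* The mapping $\mathcal T_n=P_Q(I-\nu_nL)$ is a composition of two firmly nonexpansive mappings and fixes $z^*$. Hence
$$\|\mathcal T_nz-z^*\|^2\le\|z-z^*\|^2-\tfrac12\|\mathcal T_nz-z\|^2.\tag{4.1}$$
Since $Dz^*=0$, we have $\|\tilde h-z^*\|^2=\|h-z^*\|^2-\|\tilde h-h\|^2$. Also $\|Dh\|\le\|D\|\|\tilde h-h\|$. Convexity of the squared norm now gives
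$$\begin{aligned}\|\mathcal R_nh-z^*\|^2\le{}&\|h-z^*\|^2-\mu_1\tau(1-\phi-\tau)\|U_nh-h\|^2\\&-\sum_i\eta_i\big(\|\tilde h-h\|^2+\|J_i\tilde h-\tilde h\|^2\big).\end{aligned}\tag{4.2}$$
The subtracted terms dominate a positive multiple of $\|\mathcal R_nh-h\|^2$.

Let $u_j$, $u_j'$ and $u_j''$ be the iterates after stages 1, 2 and 4 of cycle $j$. Put $b_j=\|u_j-z^*\|^2$ and $g_j=\langle Lu_j,u_j-z^*\rangle$. Then
$$g_j\ge c\|Lu_j-Lz^*\|^2+\langle Lz^*,u_j-z^*\rangle,\tag{4.3}$$
and both terms on the right are nonnegative because $u_j\in Q$.

In stage 2 we have $\theta_j\le W<4\theta_j$. Lemma 3.6 gives $M\le\|Lu_j\|+MW/c$, so $M\le2\|Lu_j\|$ for large $j$. By (3.10) and the Lipschitz continuity of $L$, for large $j$,
$$\|u_j'-z^*\|^2\le b_j-\theta_jg_j+C\theta_j^2(1+b_j).\tag{4.4}$$
By (4.1) and (4.2),
$$\sqrt{b_{j+1}}\le\|u_j''-z^*\|\le(1-(1-\lambda)\omega_j)\|u_j'-z^*\|+\omega_j\|\psi(z^*)-z^*\|.\tag{4.5}$$
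Since $\theta_j^2=o(\omega_j)$, these estimates yield $b_{j+1}\le(1-(1-\lambda)\omega_j/2)b_j+C'\omega_j$ for large $j$. Thus $\{b_j\}$ is bounded, and the iterates of stage 2 lie within $O(\theta_j)$ of $u_j$.

Let $\Delta_j$ be the sum of the terms subtracted in (4.1) and (4.2) during stages 3 and 4. Apply the inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ to $u_j''-z^*$ with $v'=\omega_j(\psi(z^*)-z^*)$. Together with (4.4), this gives
$$b_{j+1}\le(1-(1-\lambda)\omega_j)b_j+\omega_jt_j,$$
where
$$t_j=2\langle\psi(z^*)-z^*,u_j''-z^*\rangle-\frac{\theta_jg_j+\Delta_j}{2\omega_j}+o(1).$$

Suppose that $t_j\ge\varepsilon>0$ along a subsequence. Along it, $\theta_jg_j+\Delta_j=O(\omega_j)$, so $g_j\to0$ and $\Delta_j\to0$. All points computed in stages 3 and 4 are then within $o(1)$ of $u_j$. Passing to a further subsequence, let $u_j\rightharpoonup\bar z\in Q$.

Stage 3 uses every mapping of the period. By (4.2) and demiclosedness, $\bar z$ is fixed by all $U_n$ and all $J_i$, and $D\bar z=0$. By (4.3), $Lu_j\to Lz^*$ and $\langle Lz^*,\bar z-z^*\rangle=0$. Moreover,
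$$c\|Lu_j-L\bar z\|^2\le\langle Lu_j-L\bar z,u_j-\bar z\rangle\to0,$$
so $L\bar z=Lz^*$. Hence $\langle L\bar z,q-\bar z\rangle=\langle Lz^*,q-z^*\rangle\ge0$ for all $q\in Q$, and $\bar z\in\Gamma$. But then $\varepsilon\le2\langle\psi(z^*)-z^*,\bar z-z^*\rangle\le0$, a contradiction.

Thus $\limsup t_j\le0$, and Lemma 2.4 gives $b_j\to0$. The remaining iterates converge to $z^*$ by Lemma 3.6, (4.1), (4.2) and (4.5). □

## 5 Numerical example

**Example 5.1** Let $H=\mathbb R$, $Q=[0,1]$ and $L\equiv-1$, so that the only solution is $1$. Following the example in [3], take $\nu_n=1/(7n^3)$, $\psi(z)=z/24$ and $0\le\gamma_n\le\beta=1/2$. Start (1.2) from $z_0=z_1=0$.

For any $\sigma_n\in[0,1]$, the numbers $V_n=(z_{n+1}-z_n)^+$ satisfy $V_n\le\beta V_{n-1}+\nu_n$. Therefore
$$z_n\le\frac1{1-\beta}\sum_{i\ge1}\nu_i<0.35\qquad\text{for all }n.$$
With a longer interval $Q$, the same argument applies to every summable step sequence and every cap $\beta<1$. So Theorem 4.2 cannot hold with such a cap.

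Without the cap, progress is measured by $\kappa_N$. For $\nu_n=n^{-3}$ and $G=R=1$, the greedy intervals end at the following indices. The last three entries use $\sum_{n\ge m}n^{-3}\approx1/(2m^2)$.

**Table 1** First index $N$ with $\kappa_N(1)=j$

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $N$ | 1 | 7 | 121 | $\approx3.0\cdot10^4$ | $\approx1.8\cdot10^9$ | $\approx6\cdot10^{18}$ |

## 6 Conclusion

With inertia capped below one, summable steps rule out a general convergence theorem for the algorithm of [3]. With full inertia and the schedule of Algorithm 4.1, no rate of decay prevents strong convergence under the assumptions of Theorem 4.2. For bounded gradients, a constant anchor and steps $n^{-p}$ with $p>2$, the optimal worst-case error has order $(\log\log N)^{-1/2}$, and no choice of inertial or viscosity parameters in $[0,1]$ improves it. For general nonincreasing steps our two bounds differ by a factor of order at most $\sqrt{\log(\kappa+2)}$. We have not determined whether this factor can be removed.
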